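# Online Sufficient Dimension Reduction Without a Regression Model, for Reversible Covariate Streams with Approximately Known Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient dimension reduction presumes that a response depends on $p$ covariates only through $K$ linear combinations. Without this presumption, finding the best $K$ combinations from independent data is hard for statistical query algorithms, even when the covariates are Gaussian. We show that the serial order of a data stream can remove this obstacle. The covariates are sampled at any fixed spacing from a stationary reversible Markov process with a spectral gap and with bounded jumps, variance rate and directional moments. The learner knows the drift and the variance rate up to a small error in each direction. The responses are categorical or sliced, are independent given the covariates, and have an arbitrary fixed conditional law. For fixed $K$ and accuracy $\varepsilon$, we give a one-pass learner that uses $O(p\log^2p)$ observations and $O(p)$ memory. It returns a list of reductions, of length bounded independently of $p$, that matches every $K$-dimensional linear reduction to within $\varepsilon$ for all bounded Lipschitz losses. As a consequence, functions of $K$ halfspaces are learned properly and agnostically from Langevin streams meeting these conditions and from the random walk on the hypercube. The constants grow rapidly with $K$ and $1/\varepsilon$.

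**Keywords:** Agnostic learning, dimension reduction, online learning, reversible Markov process, sliced inverse regression.

## 1. Introduction

High dimensional measurements often arrive as a stream, and only a few features of each one can be kept. Let $Y$ be a response and $\mathbf x\in\mathbb R^p$ a covariate vector. The theory of sufficient dimension reduction justifies keeping $\mathbf B^\top\mathbf x$, for a $p\times K$ matrix $\mathbf B$, through the model

$$Y\perp\!\!\!\perp\mathbf x\mid\mathbf B^\top\mathbf x.\tag{1}$$

Well-known estimators under (1) are due to Li (1991), Cook and Weisberg (1991) and Xia et al. (2002). Cai, Li and Zhu (2020) brought sliced inverse regression to data streams by updating first a kernel matrix and then its leading eigenvectors. Their analysis assumes (1), independent observations and the linearity condition.

Model (1) seldom holds exactly with a small $K$. One would still like to lose no more information than any other $K$ linear combinations would. To state this goal, let $Y\in\{1,\dots,H\}$ be a class label or the index of a pre-specified slice, and let

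$$\mathcal B=\{\mathbf B\in\mathbb R^{p\times K}:\|\mathbf B\|_F\le K^{1/2}\}.$$

In the spirit of Blackwell (1953), we say that $\mathbf B'$ *$\varepsilon$-dominates* $\mathbf B$ if there is a random vector $\boldsymbol\zeta\in\mathbb R^K$, independent of $(\mathbf x,Y)$, such that

$$\big|\mathbb Eg(Y,\mathbf B^\top\mathbf x)-\mathbb Eg(Y,\mathbf B'^\top\mathbf x+\boldsymbol\zeta)\big|\le\varepsilon\tag{2}$$

for every $g$ that is bounded by one and 1-Lipschitz in its second argument. Thus $\mathbf B^\top\mathbf x$ is no more useful than a noisy version of $\mathbf B'^\top\mathbf x$. Some continuity of $g$ is needed, because a single generic combination of discrete covariates encodes all of them.

By compactness, a bounded number of matrices suffices to dominate all of $\mathcal B$. The difficulty is to find them. This task includes the global optimization of projection pursuit regression (Friedman and Stuetzle, 1981) with bounded Lipschitz links, and the agnostic learning of halfspaces under Gaussian covariates. For the latter, polynomial regression takes time $p^{\mathrm{poly}(1/\varepsilon)}$ on independent data (Kalai et al., 2008). Every statistical query algorithm needs either tolerance $p^{-\Omega(1/\varepsilon^2)}$ or $2^{p^{\Omega(1)}}$ queries (Diakonikolas et al., 2021). Even under (1), low-degree methods can need an arbitrarily large power of $p$ observations (Damian et al., 2025; Latourelle-Vigeant and Misiakiewicz, 2026).

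We show that $O(p\log^2p)$ observations suffice, for fixed $K$ and $\varepsilon$, when the covariates follow a reversible Markov process that mixes at a dimension-free rate and moves locally. We need moment bounds and a working model of the covariate dynamics, and the responses must be conditionally independent. We do not assume (1), the linearity condition, a coverage condition, or any smoothness of $Y\mid\mathbf x$. The covariates may be discrete.

The learner has three parts.

1. The slice mean used by sliced inverse regression is the expectation of a vector field determined by the dynamics. We use the second moment of that field, with a correction for jumps. This kernel matrix detects dependence of every order, and it has few large eigenvalues.
2. We estimate the kernel from lagged products, which is possible at any fixed sampling interval.
3. We apply the kernel repeatedly, to the response together with the features already found, until the remaining directions act as independent noise.

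The closest earlier result is that of Diakonikolas et al. (2024). They learn multi-index models agnostically in time whose exponent of $p$ does not depend on $\varepsilon$, using the gradient outer product of a smoothed response. Their covariates are Gaussian, and their learner may query the response at points of its choice. De et al. (2021) treat a related testing problem in the same setting. Our kernel is a relative of that outer product, but we use no queries and need neither a Gaussian nor a product law. Our constants are larger than theirs.

That random walks can stand in for queries was shown by Bshouty et al. (2005). Arpe and Mossel (2008) learn juntas agnostically in this way, and Cornacchia et al. (2026) learn juntas from walks by gradient descent. A junta depends on a few coordinates, whereas the directions here may be dense. To our knowledge, no earlier passive learner solves the problem above with an exponent of $p$ that is independent of $\varepsilon$.

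Section 2 presents the learner and its guarantees, Section 3 gives examples, and Section 4 discusses limitations. The appendices contain all proofs.

## 2. Online Dimension Reduction Without a Regression Model

Let $(\mathbf X_r)_{r\ge0}$ be a stationary Markov process in $\mathbb R^p$, $p\ge2$, with càdlàg paths, marginal law $\pi$ and transition operators $P_r$. We observe $(\mathbf x_t,Y_t)$ for $t=0,1,\dots$, where $\mathbf x_t=\mathbf X_{t\Delta}$ and the spacing $\Delta>0$ is known. A generic observation is written $(\mathbf x,Y)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the $L^q$ norm and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$. The following conditions involve a known constant $\kappa\ge1$ and a tolerance $\delta\le1$. They are to hold for every unit vector $\mathbf w$.

**(C1)** Each $P_r$ is self-adjoint on $L^2(\pi)$, and $\|P_rg\|_2\le e^{-r/\kappa}\|g\|_2$ whenever $\mathbb Eg(\mathbf x)=0$.

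**(C2)** There are a drift $\mathbf b$ and a variance rate $\mathbf 0\preceq\mathbf A\preceq\kappa\mathbf I$ such that

$$\mathbf N_r=\mathbf X_r-\mathbf X_0-\int_0^r\mathbf b(\mathbf X_v)\,dv\qquad\text{and}\qquad\mathbf N_r\mathbf N_r^\top-\int_0^r\mathbf A(\mathbf X_v)\,dv$$

are martingales. Every jump of $\mathbf X$ has length at most $\kappa$.

**(C3)** $\|\mathbf w^\top\mathbf x\|_8\le\kappa$ and $\|\mathbf w^\top\mathbf b(\mathbf x)\|_8\le\kappa$.

**(C4)** The learner can evaluate a fixed vector field $\widehat{\mathbf b}$ and a fixed symmetric matrix field $\widehat{\mathbf A}$, with $\|\mathbf w^\top\widehat{\mathbf b}\|_8\le\kappa$ and $\|\widehat{\mathbf A}\|\le\kappa$, such that

$$\|\mathbf w^\top(\widehat{\mathbf b}-\mathbf b)\|_4\le\delta,\qquad\|\mathbf w^\top(\widehat{\mathbf A}-\mathbf A)\mathbf w\|_2\le\delta.$$

**(C5)** Given the covariate path, the $Y_t$ are independent, and the law of $Y_t$ is a fixed measurable function of $\mathbf x_t$.

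Condition (C1) asks for reversibility and a spectral gap. Condition (C2) says that the process moves locally, although all $p$ coordinates may change between two observations. Condition (C4) concerns the covariates only. The value of $\delta$ that we need does not depend on $p$, so the total squared error of $\widehat{\mathbf b}$ may be of order $p$.

Throughout, $C$ and $c$ denote constants that depend only on $(K,H,\kappa)$. Constants written $C_*$ may also depend on $\varepsilon$ and $\Delta$. None depends on $p$.

### 2.1 The Kernel Matrix

Let $\varphi(\mathbf x,Y)$ be measurable with values in $[-1,1]$. A slice indicator is the first case to have in mind. Put

$$f(\mathbf x)=\mathbb E(\varphi\mid\mathbf x),\qquad f_0=f-\mathbb E\varphi,\qquad u=\int_0^\infty P_rf_0\,dr.$$

The function $u$ solves the Poisson equation for $f_0$, so

$$m_r=u(\mathbf X_r)-u(\mathbf X_0)+\int_0^rf_0(\mathbf X_v)\,dv$$

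is a martingale. Fix $s\in(0,1]$, which may be much smaller than $\Delta$. Write $Dg=g(\mathbf X_s)-g(\mathbf X_0)$ and $D\mathbf X=\mathbf X_s-\mathbf X_0$. We define

$$\boldsymbol\tau=s^{-1}\mathbb E(m_s\mathbf N_s\mid\mathbf X_0),\qquad\mathbf M=\mathbb E(\boldsymbol\tau\boldsymbol\tau^\top)+s^{-1}\mathbb E\{(Du)^2D\mathbf X\,D\mathbf X^\top\}.\tag{3}$$

**Theorem 1** *Under (C1)–(C3), the following hold.*

*(a) For every $\mathbf w\in\mathbb R^p$,*

$$\big|\mathbb E\{(\varphi-\mathbb E\varphi)e^{i\mathbf w^\top\mathbf x}\}\big|\le C(1+|\mathbf w|)(\mathbf w^\top\mathbf M\mathbf w)^{1/2}+C|\mathbf w|s^{1/2}.$$

*(b) For any orthonormal vectors $\mathbf v_1,\dots,\mathbf v_d$,*

$$d^{-1}\sum_{j=1}^d\mathbf v_j^\top\mathbf M\mathbf v_j\le C(d^{-1/2}+s^{1/2}).$$

*(c) $\mathbb E\boldsymbol\tau=2\,\mathrm{cov}(\mathbf x,\varphi)$.*

By (c), sliced inverse regression sees only the mean of $\boldsymbol\tau$, which can vanish under strong dependence. By (a), a projection on which $\mathbf M$ is small is nearly uncorrelated with $\varphi$ even after a smooth nonlinear transformation. By (b), for small $s$ this covers all directions orthogonal to a subspace of bounded dimension.

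Representing covariances through a Poisson equation is familiar from the theory of Stein kernels (Courtade et al., 2019). What we need is a representation whose second moment can be estimated without estimating $u$, which is a function of $p$ variables.

### 2.2 Online Estimation of the Kernel Matrix

Definition (3) involves times at which nothing is observed. For a reversible process, however, $P_\Delta$ determines every $P_r$ by the spectral theorem, a fact used for identification by Hansen and Scheinkman (1995). We turn this into an estimator with dimension-free bounds. Write $\varphi_t=\varphi(\mathbf x_t,Y_t)$.

**Theorem 2** *Under (C1)–(C5), there are an integer $L$ and weights $c_{lijk}$, depending only on $(\kappa,s,\Delta)$, such that*

$$\mathbf Z_t=\sum_{l=1}^{12}\ \sum_{1\le i+j+k\le L}c_{lijk}\,\varphi_t\,\varphi_{t+i+j+k}\,\mathbf S_l(\mathbf x_{t+i},\mathbf x_{t+i+j})\tag{4}$$

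*satisfies, for all unit vectors $\mathbf v$ and $\mathbf w$,*

$$\|\mathbb E\mathbf Z_t-\mathbf M\|\le C(s^{1/2}+\delta),\qquad\|\mathbf v^\top\mathbf Z_t\mathbf w\|_4\le L.$$

*Here $i,j,k\ge0$. Each $\mathbf S_l(\mathbf x,\mathbf x')$ is $\widehat{\mathbf A}(\mathbf x)$, or $\mathbf x\mathbf x^\top$, or the symmetric part of $\mathbf y\mathbf y'^\top$ with $\mathbf y\in\{\mathbf x,\widehat{\mathbf b}(\mathbf x)\}$ and $\mathbf y'\in\{\mathbf x',\widehat{\mathbf b}(\mathbf x')\}$. If $\Delta\le s^4$ and $s/\Delta$ is an integer, one can take $L\le C\Delta^{-2}$.*

The learner never forms $\mathbf Z_t$. It only needs products $\mathbf Z_t\mathbf v$, which it computes from a window of $L+1$ observations.

### 2.3 Online Eigendecomposition and the Candidate List

We divide the stream into blocks of length $2n_0+L$. In each block the learner discards $n_0$ observations and averages over the $n_0$ windows that follow. To *round* a vector or matrix means to move each entry to the nearest multiple of $\varrho/p$. Discarding and rounding together control the dependence between the learner's state and its next block.

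Given $\varepsilon$, set

$$R=C/\varepsilon,\quad\eta=R^{-2K-1},\quad J=\lceil KR^2/\eta^2\rceil,\quad\beta=\eta^2/R^4,\quad d=\lceil C/\beta^2\rceil,\tag{5}$$

with $C$ large. Take $s\in[\beta^2/(2C),\beta^2/C]$, and take it to be a multiple of $\Delta$ when that is possible. Let $\Theta$ be a smallest $\eta$-net of the ball of radius $R$ in $\mathbb R^K$. The remaining tuning constants $a$, $\varrho$ and $n_0$ are fixed in Appendix D.

The first algorithm is the noisy power method (Hardt and Price, 2014) with deflation.

---

**Algorithm 1** Leading directions for a function $\varphi$

1. If $p\le d$, return a basis of $\mathbb R^p$.
2. For $j=1,\dots,d$, let $\boldsymbol\Pi$ be the projection onto the orthogonal complement of $\mathbf v_1,\dots,\mathbf v_{j-1}$, and carry out the following round.

   2a) Draw $\mathbf v$ uniformly from the unit sphere in the range of $\boldsymbol\Pi$.

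   2b) Repeat $\lceil5d\log(20p^{1/2}/a)\rceil$ times: round $\mathbf v$, average $\mathbf Z_t\mathbf v$ over the next block, apply $\boldsymbol\Pi$, and normalize to obtain the new $\mathbf v$. If the result is zero, keep the previous unit vector.

   2c) Set $\mathbf v_j=\mathbf v$.
3. Return $\mathbf v_1,\dots,\mathbf v_d$.

---

Running Algorithm 1 on the slice indicators alone is not enough. A direction can be independent of $Y$ and still be useful together with another direction. The second algorithm therefore guesses the part of $\mathbf B$ that lies in the span found so far, and joins it to the response.

---

**Algorithm 2** The candidate list

1. Start a tree with root $(V,\mathbf B')=(\{\mathbf 0\},\mathbf 0)$ at depth zero.
2. At each node $(V,\mathbf B')$ of depth less than $J$:

   2a) For all $h\le H$ and $\boldsymbol\theta\in\Theta$, run Algorithm 1 on
   $$\mathbb 1(Y=h)\cos(\boldsymbol\theta^\top\mathbf B'^\top\mathbf x)\qquad\text{and}\qquad\mathbb 1(Y=h)\sin(\boldsymbol\theta^\top\mathbf B'^\top\mathbf x).$$
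   Let $V^+$ be the span of $V$ and all the returned vectors.

   2b) Take a smallest $\eta/(2RJ)$-net, in Frobenius norm, of the matrices in $\mathcal B$ with columns in $V^+\cap V^\perp$. For each $\mathbf E$ in this net, create a child holding $V^+$ and the rounding of $\mathbf B'+\mathbf E$.
3. Output all matrices $\mathbf B'$ in the tree with $\|\mathbf B'\|_F\le K^{1/2}+1$.

---

The next theorem is our main result.

**Theorem 3** *There is a constant $c=c(K,H,\kappa)$ with the following property. Let $0<\varepsilon\le1/2$ and $\Delta>0$, and assume (C1)–(C5) with $\delta\le\varepsilon^c$.*

*(a) Algorithm 2 outputs at most $\exp(\varepsilon^{-c})$ matrices. With probability at least $1-\varepsilon$, every $\mathbf B\in\mathcal B$ is $\varepsilon$-dominated by one of them.*

*(b) It makes one pass over at most $C_*p\log^2p$ observations and stores at most $C_*p$ numbers. Per observation, it uses at most $C_*p$ operations, one evaluation of $\widehat{\mathbf b}$ and one product of $\widehat{\mathbf A}$ with a vector.*

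*(c) If $\Delta\le\varepsilon^c$, one can take $C_*\le\Delta^{-c}\exp(\varepsilon^{-c})$.*

The depth of the tree is controlled by an energy increment argument of the kind used in regularity lemmas (Tao, 2007). The list does not depend on any loss function.

### 2.4 An Extension to Prediction

Let $\mathcal G$ be a family of functions $g:\{1,\dots,H\}\times\mathbb R^K\to[0,1]$ that are $\Lambda$-Lipschitz in the second argument. Suppose that $\mathcal G$ is closed under translations of that argument. An example is a bounded Lipschitz loss composed with all links of a given Lipschitz constant.

In the next two results, $\delta$ is below a positive threshold that does not depend on $p$. The implied constants do not depend on $p$ or on the law of $Y\mid\mathbf x$. Risks are evaluated on an independent observation.

**Corollary 4** *Fix $\mathcal G$ and $\varepsilon$. Under (C1)–(C5), a one-pass learner using $O(p\log^2p)$ observations and $O(p)$ memory returns $\widehat{\mathbf B}\in\mathbb R^{p\times K}$ and $\widehat g\in\mathcal G$ such that, with probability at least $1-\varepsilon$,*

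$$\mathbb E\,\widehat g(Y,\widehat{\mathbf B}^\top\mathbf x)\le\inf_{\mathbf B\in\mathcal B,\ g\in\mathcal G}\mathbb E\,g(Y,\mathbf B^\top\mathbf x)+\varepsilon.$$

*Its cost per observation is of the same order as in Theorem 3.*

**Corollary 5** *Let $Y$ be binary and assume (C1)–(C5). Suppose either that $\mathbf w^\top\mathbf x$ has a density bounded by $\kappa$ for every unit $\mathbf w$, or that $\pi$ is uniform on $\{-1,1\}^p$. With resources of the same order, the learner returns a Boolean function of $K$ halfspaces. With probability at least $1-\varepsilon$, its misclassification rate is within $\varepsilon$ of the smallest among all such functions.*

## 3. Examples

**Proposition 6** *Conditions (C1)–(C3) hold, with $\kappa$ independent of $p$, in each of the following cases.*

*(a) The Langevin diffusion $d\mathbf X_r=-\nabla U(\mathbf X_r)\,dr+\sqrt2\,d\mathbf W_r$, where $\pi\propto e^{-U}$ has mean zero and a bounded Poincaré constant, and $\|\nabla^2U\|$ is bounded. The density bound of Corollary 5 also holds.*

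*(b) The Glauber dynamics that resamples each coordinate at rate one, for the Ising law $\pi\propto\exp(\mathbf x^\top\boldsymbol\Omega\mathbf x/2)$ on $\{-1,1\}^p$. Here $\boldsymbol\Omega$ is symmetric with zero diagonal, and $\|\boldsymbol\Omega\|$ is at most a constant less than $1/2$.*

In case (a), condition (C4) asks only for an approximate score function $\nabla\log\pi$. The law need not be elliptical or log-concave. For the Ornstein–Uhlenbeck process, each observation has exactly the standard Gaussian covariate law under which the lower bound of Diakonikolas et al. (2021) holds. The gain in Corollary 5 therefore comes from the serial dependence.

Case (b) with $\boldsymbol\Omega=\mathbf 0$ is the random walk on the hypercube. A learner with membership queries can generate this stream itself. Corollary 5 thus also gives a proper agnostic query learner for halfspaces under the uniform law, with running time $C(\varepsilon)\,p^2\log^2p$.

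Serial correlation alone does not explain these results. Consider the process that redraws the whole vector from $N(\mathbf 0,\mathbf I)$ at the times of a rate-one Poisson process. It satisfies (C1) and (C3) with drift $-\mathbf x$, and it has the autocovariances of the Ornstein–Uhlenbeck process, but it violates (C2). When $Y$ is a function of $\mathbf x$, its stream can be manufactured from independent data, so it offers no advantage.

## 4. Concluding Remarks

Online dimension reduction is usually judged by how closely it reproduces a batch estimator. Under (C1)–(C5), the order of the stream allows more. One pass over nearly linearly many observations competes with every $K$-dimensional linear reduction, whatever the regression may be.

This is a result about dependence on $p$, and we make no claim about numerical performance. The constants are exponential in a power of $1/\varepsilon$ under fine sampling. For general $\Delta$ they come from nested polynomial approximations and are far larger. We do not know whether reversibility or the working model in (C4) can be removed.

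## Appendix A. Technical Lemmas

Write $\bar P=s^{-1}\int_0^sP_r\,dr$. Stationarity and reversibility give, for $g,h\in L^2(\pi)$,

$$\mathbb E(Dg\,Dh)=2\langle g,h-P_sh\rangle.\tag{6}$$

**Lemma 7** *Assume (C1)–(C3). Let $\mathbf w$ be a unit vector and let $\mathbf V\in\mathbb R^{p\times d}$ have orthonormal columns.*

*(i) $\|u\|_q\le\kappa q$ for $q\ge2$, $u-P_su=s\bar Pf_0$, and $m_r$ is a martingale.*

*(ii) $|Du-m_s|\le2s$ and $\mathbb E(Du)^2+\mathbb E(Du)^4+\mathbb Em_s^2\le Cs$.*

*(iii) $\mathbb E(\mathbf N_s\mathbf N_s^\top\mid\mathbf X_0)\preceq\kappa s\mathbf I$ and $\|\mathbf w^\top(D\mathbf X-\mathbf N_s)\|_4\le\kappa s$.*

*(iv) $\mathbb E|\mathbf V^\top D\mathbf X|^4\le C(ds+d^2s^2)$.*

*Proof* (i) We have $\|P_rf_0\|_2\le e^{-r/\kappa}$ and $|P_rf_0|\le2$. Hence $\|P_rf_0\|_q\le2e^{-2r/(\kappa q)}$, which integrates to $\kappa q$. The semigroup property gives $u-P_ru=\int_0^rP_vf_0\,dv$ for every $r$. The martingale property then follows from the Markov property.

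(ii) The first bound holds because $|f_0|\le2$. By (6) and (i), $\mathbb E(Du)^2\le4s\|u\|_1$. The inequality $(y-z)^4\le4(y^3-z^3)(y-z)$ and (6) give

$$\mathbb E(Du)^4\le8\langle u^3,u-P_su\rangle\le16s\|u\|_3^3.$$

The bound on $\mathbb Em_s^2$ follows from those on $Du$ and $Du-m_s$.

(iii) This follows from (C2), (C3) and Minkowski's inequality.

(iv) For $|\mathbf h|\le\kappa$,

$$|\mathbf y+\mathbf h|^4-|\mathbf y|^4-4|\mathbf y|^2\mathbf y^\top\mathbf h\le(8|\mathbf y|^2+3\kappa^2)|\mathbf h|^2.$$

The martingale $\mathbf V^\top\mathbf N$ has jumps of length at most $\kappa$ and total variance rate at most $\kappa d$. Itô's formula, localization and Fatou's lemma yield

$$\mathbb E|\mathbf V^\top\mathbf N_s|^4\le\int_0^s(8\kappa dr+3\kappa^2)\,\kappa d\ \mathrm dr\le C(ds+d^2s^2).$$

By (iii), $\mathbb E|\mathbf V^\top(D\mathbf X-\mathbf N_s)|^4\le d^2\kappa^4s^4$. ■

The next lemma allows the statistic computed in a block to depend on all earlier blocks.

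**Lemma 8** *Assume (C1) and (C5). For each $q$ in a finite set $\mathcal Q$, let $\boldsymbol\xi_t(q)\in\mathbb R^p$ be a fixed function of observations $t,\dots,t+L$, with $\|\mathbf w^\top\boldsymbol\xi_t(q)\|_4\le2L$ for all unit $\mathbf w$. Let $\mathbf e(q)$ be its average over a given block minus its expectation. Let $\mathcal F$ be generated by the earlier blocks and by randomness independent of the stream. Put $L'=1+4L^2(2L+1+2\kappa/\Delta)$. Then*

$$\mathbb E\{\mathbf e(q)\mathbf e(q)^\top\mid\mathcal F\}\preceq(L'/n_0)\mathbf I\qquad\text{for all }q\in\mathcal Q,$$

*outside an event in $\mathcal F$ of probability at most $16L^2n_0p^2|\mathcal Q|e^{-n_0\Delta/\kappa}$.*

*Proof* Suppose that one window starts $k\ge1$ steps after another ends. Condition on the covariates at these two times and use (C1), (C5) and the Markov property. This shows that functions of the two windows have correlation at most $e^{-k\Delta/\kappa}$ in absolute value. Summing covariances gives $\mathbb E(\mathbf e\mathbf e^\top)\preceq\{(L'-1)/n_0\}\mathbf I$.

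Each entry of $\mathbf e\mathbf e^\top$ has $L^2$ norm at most $16L^2$. Since $n_0$ observations were discarded, its conditional and unconditional means differ by at most $16L^2e^{-n_0\Delta/\kappa}$ in $L^2$. Sum the absolute differences over all entries and all $q$, and apply Markov's inequality at level $1/n_0$. ■

**Lemma 9** *Let $\mathbf z$ and $\mathbf z'$ be random vectors in $\mathbb R^K$ with $\mathbb E|\mathbf z|+\mathbb E|\mathbf z'|\le C$. Let $R\ge1$, and suppose that*

$$\big|\mathbb E\{\mathbb 1(Y=h)(e^{i\boldsymbol\theta^\top\mathbf z}-e^{i\boldsymbol\theta^\top\mathbf z'})\}\big|\le\eta'\qquad\text{for all }h\text{ and all }|\boldsymbol\theta|\le R.$$

*Then $|\mathbb Eg(Y,\mathbf z)-\mathbb Eg(Y,\mathbf z')|\le C(R^{-1}+R^{2K}\eta')$ for every $g$ as in (2).*

*Proof* Multiply $g(h,\cdot)$ by a 1-Lipschitz cutoff that equals one on the ball of radius $R$ and vanishes outside the ball of radius $R+1$. This changes each expectation by at most $C/R$.

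Fix a probability density $\psi$ with a finite first moment whose Fourier transform is supported in the unit ball. Convolving the truncated function with $R^K\psi(R\,\cdot)$ changes it by at most $C/R$ uniformly. The result has the form $\int_{|\boldsymbol\theta|\le R}c_h(\boldsymbol\theta)e^{i\boldsymbol\theta^\top\mathbf z}d\boldsymbol\theta$ with $|c_h|\le CR^K$. Integrating the hypothesis against $c_h$ finishes the proof. ■

## Appendix B. Proof of Theorem 1

**Part (a).** Let $g(\mathbf x)=e^{i\mathbf w^\top\mathbf x}$. The quantity to be bounded is $|\mathbb E(f_0g)|$. Lemma 7(iii), applied at all times up to $s$, gives $\|g-\bar Pg\|_2\le C|\mathbf w|s^{1/2}$. Self-adjointness, Lemma 7(i) and (6) therefore give

$$\mathbb E(f_0g)=(2s)^{-1}\mathbb E(Du\,Dg)+O(|\mathbf w|s^{1/2}).$$

Write $Dg=ig(\mathbf X_0)\mathbf w^\top D\mathbf X+\rho$, where $|\rho|\le(\mathbf w^\top D\mathbf X)^2/2$. By the Cauchy–Schwarz inequality and the second term of (3),

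$$s^{-1}\mathbb E|\rho\,Du|\le s^{-1}(s\,\mathbf w^\top\mathbf M\mathbf w)^{1/2}\|\mathbf w^\top D\mathbf X\|_2\le C|\mathbf w|(\mathbf w^\top\mathbf M\mathbf w)^{1/2}.$$

By Lemma 7(ii) and (iii),

$$s^{-1}\mathbb E\{g(\mathbf X_0)\,Du\,\mathbf w^\top D\mathbf X\}=s^{-1}\mathbb E\{g(\mathbf X_0)\,m_s\,\mathbf w^\top\mathbf N_s\}+O(|\mathbf w|s^{1/2}).$$

The first term on the right is $\mathbb E(g\,\mathbf w^\top\boldsymbol\tau)$, whose modulus is at most $(\mathbf w^\top\mathbf M\mathbf w)^{1/2}$. This proves (a).

**Part (b).** The conditional Cauchy–Schwarz inequality and Lemma 7(iii) give

$$|\boldsymbol\tau|^2=\sup_{|\mathbf w|=1}(\mathbf w^\top\boldsymbol\tau)^2\le\kappa s^{-1}\mathbb E(m_s^2\mid\mathbf X_0).$$

Hence $\mathbb E|\boldsymbol\tau|^2\le C$. With $\mathbf V=(\mathbf v_1,\dots,\mathbf v_d)$, Lemma 7(ii) and (iv) give

$$s^{-1}\mathbb E\{(Du)^2|\mathbf V^\top D\mathbf X|^2\}\le Cs^{-1/2}(ds+d^2s^2)^{1/2}\le C(d^{1/2}+ds^{1/2}).$$

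Add the two bounds and divide by $d$.

**Part (c).** Write $x_w=\mathbf w^\top\mathbf x$ and $b_w=\mathbf w^\top\mathbf b$. We first prove the identity

$$\mathbf w^\top\boldsymbol\tau=s^{-1}(P_s-I)(x_wu)+\bar P(x_wf_0)-\bar P(b_wu).\tag{7}$$

Decompose $u(\mathbf X_r)=\mu_r+\alpha_r$ and $\mathbf w^\top\mathbf X_r=\mu'_r+\alpha'_r$. Here $\mu_r=u(\mathbf X_0)+m_r$ and $\mu'_r=\mathbf w^\top(\mathbf X_0+\mathbf N_r)$ are martingales, while

$$\alpha_r=-\int_0^rf_0(\mathbf X_v)\,dv,\qquad\alpha'_r=\int_0^rb_w(\mathbf X_v)\,dv.$$

Given $\mathbf X_0$, the mean of $\mu_s\mu'_s-\mu_0\mu'_0$ is $s\,\mathbf w^\top\boldsymbol\tau$. The conditional mean of $\mu_s\alpha'_s$ equals that of $\int_0^s\mu\,d\alpha'$, and likewise for $\mu'_s\alpha_s$. Also $\alpha_s\alpha'_s=\int_0^s(\alpha\,d\alpha'+\alpha'\,d\alpha)$. Adding these four terms gives

$$(P_s-I)(x_wu)=s\,\mathbf w^\top\boldsymbol\tau+s\bar P(b_wu-x_wf_0),$$

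which is (7).

Taking expectations in (7) gives $\mathbb E(\mathbf w^\top\boldsymbol\tau)=\langle x_w,f_0\rangle-\langle b_w,u\rangle$. Finally,

$$\langle b_w,u\rangle=\lim_{r\downarrow0}r^{-1}\langle P_rx_w-x_w,u\rangle=\lim_{r\downarrow0}r^{-1}\langle x_w,P_ru-u\rangle=-\langle x_w,f_0\rangle.\qquad■$$

## Appendix C. Proof of Theorem 2

All matrices involved are symmetric, so it suffices to control quadratic forms at a unit vector $\mathbf w$. Put $a_w=\mathbf w^\top\mathbf A\mathbf w$, and define $\widehat a_w$ and $\widehat b_w$ in the same way from the working model.

**Step 1: the jump term.** By reversibility,

$$\mathbb E\{(Du)^2(Dx_w)^2\}=2\,\mathbb E\{u(\mathbf X_0)^2(Dx_w)^2\}-4\langle x_w^2u,P_su\rangle+4\langle x_wu,P_s(x_wu)\rangle.$$

In the first term on the right, replace $Dx_w$ by $\mathbf w^\top\mathbf N_s$. By Lemma 7 and Hölder's inequality with exponents $(4,4,2)$, the error is $O(s^{3/2})$. By (C2),

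$$\mathbb E\{u(\mathbf X_0)^2(\mathbf w^\top\mathbf N_s)^2\}=\int_0^s\mathbb E\{u(\mathbf X_0)^2a_w(\mathbf X_r)\}\,dr=s\langle a_wu,u\rangle+O(s^{3/2}).$$

The last step uses $|a_w|\le\kappa$ and $\|u(\mathbf X_r)^2-u(\mathbf X_0)^2\|_1\le Cr^{1/2}$. Hence

$$\mathbf w^\top\mathbf M\mathbf w=\|\mathbf w^\top\boldsymbol\tau\|_2^2+2\langle a_wu,u\rangle-\frac4s\langle x_w^2u,P_su\rangle+\frac4s\langle x_wu,P_s(x_wu)\rangle+O(s^{1/2}).\tag{8}$$

**Step 2: spectral form.** Replacing $b_w$ by $\widehat b_w$ in (7) changes its right side by at most $\delta\|u\|_4$ in $L^2$, and $\|\mathbf w^\top\boldsymbol\tau\|_2\le C$. Replacing $a_w$ by $\widehat a_w$ in (8) costs at most $2\delta\|u\|_4^2$. The total change is $O(\delta)$.

Let $P=P_\Delta$. Its spectrum lies in $\sigma=[0,e^{-\Delta/\kappa}]\cup\{1\}$, and $P_r=P^{r/\Delta}$. Thus $P_s$ and $\bar P$ are continuous functions of $P$, and the function representing $\bar P$ vanishes at zero.

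Moreover, $u=F_u(P)f$ and $f_0=F_0(P)f$. Here $F_u(\lambda)=\Delta/\log(1/\lambda)$ and $F_0(\lambda)=1$ for $\lambda<1$, and both vanish at $\lambda=1$. Both are continuous on $\sigma$, and $F_u(0)=0$.

Expanding the square of (7) turns (8), up to $O(s^{1/2}+\delta)$, into a sum of twelve terms of the form

$$\big\langle g\,F(P)f,\ G(P)\{g'\,F'(P)f\}\big\rangle.\tag{9}$$

In each term $F,F'\in\{F_u,F_0\}$ and $G$ is continuous on $\sigma$. The pair $(g,g')$ belongs to $\{x_w,\widehat b_w\}^2$ or equals $(x_w^2,1)$ or $(\widehat a_w,1)$. In particular, $\|g\|_4+\|g'\|_8\le C$.

At least one of $F$, $G$, $F'$ vanishes at zero. Indeed, $F=F'=F_0$ occurs only with $G(P)=\bar P^2$.

**Step 3: polynomial approximation.** For a polynomial $Q$, let $[Q]$ be the sum of the absolute values of its coefficients. The operator $Q(P)$ has norm at most $[Q]$ on every $L^q$.

Replace $G$, then $F'$, then $F$ by polynomials $Q_1,Q_2,Q_3$, with uniform errors $e_1,e_2,e_3$ on $\sigma$. By the spectral theorem and Hölder's inequality, the three changes in (9) are at most

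$$\begin{aligned}
e_1\,\|gF(P)f\|_2\,\|g'F'(P)f\|_2&\le Ce_1,\\
e_2\,\|g'\,Q_1(P)\{gF(P)f\}\|_2&\le e_2[Q_1]\,\|g'\|_8\|g\|_4\|F(P)f\|_8\le C[Q_1]e_2,\\
e_3\,\|g\,Q_1(P)\{g'Q_2(P)f\}\|_2&\le e_3[Q_1][Q_2]\,\|g\|_4\|g'\|_4\le C[Q_1][Q_2]e_3.
\end{aligned}\tag{10}$$

By the Weierstrass theorem we can choose the polynomials in this order so that each bound is at most $Cs^{1/2}$. Whenever the function being approximated vanishes at zero, we choose a polynomial with no constant term. These choices depend only on $(\kappa,s,\Delta)$.

**Step 4: the statistic.** Each term (9) has become a finite linear combination of the quantities

$$\langle gP^if,P^j(g'P^kf)\rangle=\mathbb E\{f(\mathbf x_0)\,g(\mathbf x_i)\,g'(\mathbf x_{i+j})\,f(\mathbf x_{i+j+k})\},$$

and only indices with $i+j+k\ge1$ occur. The two factors $f$ are therefore evaluated at different times. By (C5), they may be replaced by $\varphi_0$ and $\varphi_{i+j+k}$.

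The product $g(\mathbf x_i)g'(\mathbf x_{i+j})$ equals $\mathbf w^\top\mathbf S_l\mathbf w$ for a matrix of the stated form. This gives (4) and the bias bound. The moment bound follows from (C3) and (C4), after enlarging $L$.

**Step 5: fine sampling.** Let $\Delta\le s^4$ with $s/\Delta$ an integer, and put $k=\lceil1/(s\Delta)\rceil$. Now $P_s$ is already a power of $P$. Use the approximations

$$\bar P\approx\frac\Delta s\sum_{j=1}^{s/\Delta}P^j,\qquad F_u(P)\approx\Delta\sum_{j=1}^k(P^j-P^k),\qquad F_0(P)\approx I-P^k.$$

The first has error at most $\Delta/s$, because $r\mapsto\lambda^{r/\Delta}$ is monotone. The other two have error at most $\Delta+Cs^{-1}e^{-1/(\kappa s)}\le Cs^4$.

It follows that $e_1\le Cs^2$, $[Q_1]\le Cs^{-2}$ and $[Q_2]+[Q_3]\le C/s$. Every bound in (10) is then at most $Cs$. The total degree is at most $C/(s\Delta)$, and $[Q_1][Q_2][Q_3]\le Cs^{-4}$. Hence $L\le C\Delta^{-2}$ suffices. ■

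## Appendix D. Proof of Theorem 3

**Step 1: size of the tree and tuning.** The quantities $R$, $1/\eta$, $J$, $1/\beta$, $d$, $1/s$ and $|\Theta|$ are all at most $\varepsilon^{-C}$. The space $V^+\cap V^\perp$ has dimension at most $2H|\Theta|d$, so a node has at most $\exp(\varepsilon^{-C})$ children. The number of nodes, and the total number of rounds of Algorithm 1, are therefore at most a deterministic number $n_1\le\exp(\varepsilon^{-C})$.

For a given $\varphi$, let $\mathbf M'=\mathbb E\mathbf Z_t$. Take the constant in (5) large, and then $c$ large. Theorems 1(b) and 2 give

$$\|\mathbf M'\|\le C_1,\qquad\|\mathbf M'-\mathbf M\|\le\frac\beta{100},\qquad\frac1d\sum_{j=1}^d\mathbf v_j^\top\mathbf M'\mathbf v_j<\frac\beta2\tag{11}$$

for every $\varphi$ and all orthonormal $\mathbf v_1,\dots,\mathbf v_d$. Here $C_1\ge1$ is a constant of the same kind as $C$. Set

$$a=\frac\varepsilon{2n_1},\qquad\omega=\frac\beta{4d},\qquad\gamma=\frac{a\omega}{100},\qquad\varrho=\min\Big\{\frac\gamma{C_1},\ \frac\eta{2RJK^{1/2}}\Big\}.$$

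The number of blocks is at most $C_*\log p$. Because $\mathbf B'$ and $\mathbf v$ are bounded and rounded, the pair $(\varphi,\mathbf v)$ used in any block lies in a deterministic set $\mathcal Q$ with $\log|\mathcal Q|\le C_*p\log p$. Neither bound involves $n_0$.

Let $\mathbf e$ be the error of the block average as an estimate of $\mathbf M'\mathbf v$. Let $\boldsymbol\Pi_+$ be a projection of rank at most $d$ that is determined before the block begins. Take $n_0=\lceil C_*'p\log p\rceil$ with $C_*'$ large. The exceptional probability in Lemma 8 is then at most $1/n_0$. The conditional Chebyshev inequality shows that

$$|\mathbf e|\le\gamma\qquad\text{and}\qquad|\boldsymbol\Pi_+\mathbf e|\le\gamma p^{-1/2}\tag{12}$$

hold except with probability $1/n_0+L'(d+1)p/(\gamma^2n_0)$. After increasing $C_*'$, the bounds (12) hold in all blocks with probability at least $1-\varepsilon/2$.

This choice gives the sample size in part (b). The learner stores only the tree, one window and a bounded number of vectors, and all its work consists of vector operations. This proves the rest of (b). All requirements on $C_*'$ are polynomial in $L$, $1/\Delta$ and $\exp(\varepsilon^{-C})$, so (c) follows from the last statement of Theorem 2.

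**Step 2: the output of Algorithm 1.** We show that, with probability at least $1-\varepsilon$, every call satisfies

$$\mathbf w^\top\mathbf M\mathbf w\le2\beta|\mathbf w|^2\quad\text{for all }\mathbf w\text{ orthogonal to the returned vectors.}\tag{13}$$

This is trivial if $p\le d$. Otherwise, consider one round, and let $\mathbf T$ be the restriction of $\boldsymbol\Pi\mathbf M'\boldsymbol\Pi$ to the range of $\boldsymbol\Pi$. If $\lambda_{\max}(\mathbf T)\le\beta$, then (13) follows from (11).

Suppose that $\lambda_{\max}(\mathbf T)>\beta$. By (11), fewer than $d$ eigenvalues of $\mathbf T$ exceed $\beta/2$. Hence $[3\beta/4,\beta]$ contains an interval $(\lambda_-,\lambda_+)$ of length $\omega$ that is free of eigenvalues.

Let $\boldsymbol\Pi_+$ be the spectral projection for the eigenvalues that are at least $\lambda_+$, and let $\boldsymbol\Pi_-=\boldsymbol\Pi-\boldsymbol\Pi_+$. The rank of $\boldsymbol\Pi_+$ is between $1$ and $d$. The other eigenvalues lie in $[-\beta/100,\lambda_-]$, because $\mathbf M$ is positive semidefinite.

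The random starting vector satisfies

$$|\boldsymbol\Pi_+\mathbf v|\ge ap^{-1/2}\tag{14}$$

except with probability at most $a$. Over all rounds, these exceptions have probability at most $\varepsilon/2$.

Including the rounding error, one iteration sends a unit vector $\mathbf v$ to a multiple of $\mathbf y=\mathbf T\mathbf v+\mathbf e'$. By (12), $|\mathbf e'|\le2\gamma$ and $|\boldsymbol\Pi_+\mathbf e'|\le2\gamma p^{-1/2}$. Using (14) and $|\boldsymbol\Pi_-\mathbf v|+|\boldsymbol\Pi_+\mathbf v|\ge1$, we get

$$|\boldsymbol\Pi_+\mathbf y|\ge(\lambda_+-\omega/50)|\boldsymbol\Pi_+\mathbf v|,$$

$$|\boldsymbol\Pi_-\mathbf y|\le(\lambda_-+\omega/50)|\boldsymbol\Pi_-\mathbf v|+(\omega/50)|\boldsymbol\Pi_+\mathbf v|.$$

The ratio $\chi=|\boldsymbol\Pi_-\mathbf v|/|\boldsymbol\Pi_+\mathbf v|$ therefore obeys

$$\chi_{\rm new}\le\nu\chi+\frac{1-\nu}{48},\qquad\text{where }\nu=\frac{\lambda_-+\omega/50}{\lambda_+-\omega/50}\le1-\frac1{5d}.$$

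In particular $\chi_{\rm new}\le\max(\chi,1/48)$, so (14) is preserved. Initially $\chi\le p^{1/2}/a$, so at the end of the round $\chi\le1/20+1/48<1/10$. The returned vector then satisfies

$$\mathbf v_j^\top\mathbf M'\mathbf v_j\ge0.99\cdot\frac{3\beta}4-\frac\beta{100}>\frac\beta2.$$

By (11), this cannot happen in all $d$ rounds. Some round thus has $\lambda_{\max}(\mathbf T)\le\beta$, which proves (13).

**Step 3: domination.** Assume that (13) holds in every call. The rest of the argument is deterministic, so it applies to all $\mathbf B\in\mathcal B$ simultaneously.

Fix $\mathbf B$. We choose a path $(V_j,\mathbf B'_j)$, $j=0,\dots,J$, from the root. Let $\boldsymbol\Pi_j$ be the projection onto $V_j$. At depth $j$, take the child whose $\mathbf E$ is closest to $(\boldsymbol\Pi_{j+1}-\boldsymbol\Pi_j)\mathbf B$. This is well defined because all children of a node hold the same subspace. The net and the rounding each add an error of at most $\eta/(2RJ)$, so

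$$\|\mathbf B'_j-\boldsymbol\Pi_j\mathbf B\|_F\le\eta/R\qquad\text{for all }j\le J.$$

In particular, every $\mathbf B'_j$ is in the output. By orthogonality,

$$\sum_{j<J}\|(\boldsymbol\Pi_{j+1}-\boldsymbol\Pi_j)\mathbf B\|_F^2\le K.$$

Some $j<J$ therefore has $\|(\boldsymbol\Pi_{j+1}-\boldsymbol\Pi_j)\mathbf B\|_F\le\eta/R$. For this $j$, put $\mathbf B'=\mathbf B'_j$ and $\mathbf U=(\mathbf I-\boldsymbol\Pi_{j+1})\mathbf B$. Then

$$\|\mathbf B-\mathbf B'-\mathbf U\|_F\le2\eta/R.\tag{15}$$

Let $\boldsymbol\zeta$ have the law of $\mathbf U^\top\mathbf x$ and be independent of $(\mathbf x,Y)$. For $\boldsymbol\theta\in\Theta$, the vector $\mathbf w=\mathbf U\boldsymbol\theta$ is orthogonal to $V_{j+1}$ and has length at most $K^{1/2}R$.

Apply Theorem 1(a) and (13) to the cosine and sine functions used at this node. Each covariance is at most $CR^2\beta^{1/2}+CRs^{1/2}\le C\eta$ in modulus. Together with (15) and (C3), this gives

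$$\Big|\mathbb E\{\mathbb 1(Y=h)e^{i\boldsymbol\theta^\top\mathbf B^\top\mathbf x}\}-\mathbb E\{\mathbb 1(Y=h)e^{i\boldsymbol\theta^\top(\mathbf B'^\top\mathbf x+\boldsymbol\zeta)}\}\Big|\le C\eta.$$

Both expectations are $C$-Lipschitz in $\boldsymbol\theta$, so the bound extends to all $|\boldsymbol\theta|\le R$. By Lemma 9, the left side of (2) is at most $C(R^{-1}+R^{2K}\eta)=2C/R$. This constant does not depend on the one chosen in (5), so the bound is at most $\varepsilon$ when the latter is large. This proves (a). ■

## Appendix E. Proofs of the Remaining Results

**Proof of Corollary 4.** We may assume $\Lambda\ge1$ and $\varepsilon\le1$. Run Algorithm 2 with accuracy $\varepsilon/(4\Lambda)$. For any $\mathbf B$ and $g$, averaging over $\boldsymbol\zeta$ in (2) gives a listed $\mathbf B'$ and a fixed $\mathbf z_0$ with

$$\mathbb Eg(Y,\mathbf B'^\top\mathbf x+\mathbf z_0)\le\mathbb Eg(Y,\mathbf B^\top\mathbf x)+\varepsilon/4.$$

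The translated function belongs to $\mathcal G$.

Every listed matrix satisfies $\mathbb E|\mathbf B'^\top\mathbf x|\le C$. By Markov's inequality and the Arzelà–Ascoli theorem, a finite set $\mathcal G_0\subset\mathcal G$, independent of $p$, approximates all the corresponding risks to within $\varepsilon/4$.

Use one more block to compute the empirical risk of each listed $\mathbf B'$ with each $g\in\mathcal G_0$, and return a minimizing pair. Apply Lemma 8, with $\mathcal Q$ indexing the rounded matrices and $\mathcal G_0$, and then the conditional Chebyshev inequality. For a large enough constant in $n_0$, all these empirical risks are accurate to within $\varepsilon/4$ with probability at least $1-\varepsilon/2$. The excess risk is then at most $\varepsilon$. ■

**Proof of Corollary 5.** Put $\varepsilon'=\varepsilon/(4K)$. There is $\gamma_0>0$, independent of $p$, such that every halfspace agrees, outside a set of probability $\varepsilon'$, with a halfspace $\{\mathbf w^\top\mathbf x>\theta\}$ satisfying

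$$|\mathbf w|=1,\qquad\Pr(|\mathbf w^\top\mathbf x-\theta|\le\gamma_0)\le\varepsilon'.$$

Under the density bound, take the halfspace itself and $\gamma_0=\varepsilon'/(2\kappa)$. For the uniform law on the hypercube, this is the large-margin approximation theorem of O'Donnell and Servedio (2011).

Let $\phi(\mathbf z)$ be a Boolean function of the indicators $\mathbb 1(z_k>\theta_k)$, $k\le K$. Define

$$g_\phi(y,\mathbf z)=\max\{0,\ 1-\mathrm{dist}(\mathbf z,\{\phi\ne y\})/\gamma_0\}.$$

These functions are $\gamma_0^{-1}$-Lipschitz and form a family closed under translation. Each is at least $\mathbb 1\{\phi(\mathbf z)\ne y\}$, with equality unless some $|z_k-\theta_k|\le\gamma_0$.

The infimum in Corollary 4 for this family is thus at most the optimal misclassification rate plus $2K\varepsilon'=\varepsilon/2$. Apply Corollary 4 with accuracy $\varepsilon/2$, and return the classifier $\widehat\phi(\widehat{\mathbf B}^\top\mathbf x)$ that corresponds to $\widehat g$. ■

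**Proof of Proposition 6.** We use the following consequence of a spectral gap (Aida and Stroock, 1994). If the martingale part of $g(\mathbf X_r)$ has variance rate at most one at every state, then $\|g-\mathbb Eg\|_8$ is bounded by a constant that depends only on the gap.

(a) The diffusion is reversible, and the Poincaré inequality gives (C1). Condition (C2) holds with $\mathbf b=-\nabla U$ and $\mathbf A=2\mathbf I$. The functions $x_w$ and $b_w$ are Lipschitz and have mean zero, which gives (C3).

The Fisher information of $\mathbf w^\top\mathbf x$ is at most $\mathbb Eb_w^2=\mathbb E(\mathbf w^\top\nabla^2U\,\mathbf w)$. A density on the line is bounded by the square root of its Fisher information, which gives the density bound.

(b) Eldan et al. (2022) prove that the spectral gap is at least $1-\|\boldsymbol\Omega'\|$ when the interaction matrix satisfies $\mathbf 0\preceq\boldsymbol\Omega'\prec\mathbf I$. Taking $\boldsymbol\Omega'=\boldsymbol\Omega+\|\boldsymbol\Omega\|\mathbf I$ does not change $\pi$, and gives (C1). Jumps have length two, and $\mathbf A$ is diagonal with entries at most four, so (C2) holds.

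The drift is $\mathbf b(\mathbf x)=\tanh(\boldsymbol\Omega\mathbf x)-\mathbf x$. Both $x_w$ and $b_w$ have mean zero by symmetry. Flipping coordinate $j$ changes $x_w$ by $-2x_jw_j$. By Taylor's theorem, it changes $b_w$ by

$$2x_jw_j-2x_j\sum_i\Omega_{ij}w_i\tanh'\{(\boldsymbol\Omega\mathbf x)_i\}+O\Big(\sum_i\Omega_{ij}^2|w_i|\Big).$$

The matrix $(\Omega_{ij}^2)$ has operator norm at most $\|\boldsymbol\Omega\|^2$. The squares of these changes therefore have a bounded sum over $j$, and (C3) follows. ■
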